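# A Weak-to-Strong Convergence Principle for Inclusion and Fixed Point Problems with an Unknown Bregman Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Anchored and hybrid methods for inclusion and fixed point problems obtain strong convergence by evaluating the gradient of a Bregman function. We show that this function need not be known. In any Banach space, consider an iterative method that has a solution as a weak cluster point from every start, is Lyapunov stable at solutions, and satisfies a mild closedness condition. One universal restart rule, using only norms and averages, makes the whole sequence of iterates converge strongly to a solution. In a reflexive space, this finds a common solution of finitely many monotone inclusions and Bregman strongly nonexpansive fixed point problems, given black-box steps that share an unknown Bregman function satisfying standard assumptions. In separable uniformly convex spaces, a second algorithm finds the solution nearest to a given point, although this task can require exponentially many evaluations in the dimension. Sharing the function is essential. In an infinite-dimensional Hilbert space, no algorithm is guaranteed to converge, even weakly, to a fixed point of a Bregman projection with unknown function that also solves a certain known affine monotone equation.

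**MSC:** 47H05, 47H09, 47J25, 65Y20

**Keywords:** Monotone inclusion problem; Bregman distance; Strong convergence; Restart; Black-box algorithm

## 1. Introduction

Let $\mathcal E$ be a real Banach space with dual $\mathcal E^*$. We study the problem of finding $u\in\mathcal E$ such that

$$0\in(A^j+B^j)u\quad\text{and}\quad T^ju=u,\qquad j=1,\dots,N. \tag{1.1}$$

Here $A^j:\mathcal E\to\mathcal E^*$ is monotone and Lipschitz, $B^j$ is maximal monotone, and $T^j$ is Bregman strongly nonexpansive with respect to a convex function $g$.

Tseng [20] solved a single inclusion in Hilbert space by a forward-backward-forward step. Shehu [17] and Sunthrayuth *et al.* [19] carried this step to Banach spaces, and Reich [13] studied the iteration of Bregman strongly nonexpansive mappings. Such iterations generally converge only weakly. Hundal [9] showed that norm convergence can fail even for two projections in Hilbert space.

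There are two standard remedies. The first is Halpern's anchoring [8], used for Bregman strongly nonexpansive mappings by Suantai *et al.* [18]. The parallel inertial method of Abass and Adamu [1] for (1.1), which is our starting point, ends each iteration with the anchoring step

$$x^{k+1}=\nabla g^*\big(\alpha^k\nabla g(x^0)+(1-\alpha^k)\nabla g(u^k)\big). \tag{1.2}$$

The second is Haugazeau's hybrid method, which projects $x^0$ onto intersections of half-spaces such as

$$\{z: D_g(z,T^jx^k)\le D_g(z,x^k)\}. \tag{1.3}$$

Bauschke and Combettes developed it into a weak-to-strong convergence principle, first in Hilbert spaces [3] and then for Bregman distances [4]. See also Reich and Sabach [15] and the recent work of Uba [21]. Censor and Elfving [6] allowed different, known Bregman functions for different sets.

**Remark 1.1.** *To iterate a mapping, one only has to evaluate it; the function $g$ appears in the proof alone. In contrast, (1.2) and (1.3) generally require $\nabla g$. They are unavailable when the mappings are black boxes or when $g$ is merely known to exist. They also require a new analysis for each underlying method. In [1], for instance, the inertial factor is restricted by $\theta^k\|x^k-x^{k-1}\|\le k^{-2}$.*

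We therefore ask whether strong convergence requires any knowledge of the geometry behind weak convergence. Our contributions are as follows.

(i) One restart rule converts every method satisfying Assumption 3.1 into a strongly convergent one, in any Banach space (Theorem 3.7). The method is run unchanged between restarts, so its complexity estimates remain available.

(ii) In reflexive spaces, this solves (1.1) from black-box Tseng steps and mappings that share an unknown $g$, under the assumptions on $g$ made in [1] (Theorem 3.8 and Corollary 3.9).

(iii) In separable uniformly convex spaces, the solution nearest to $x^0$ can also be found without $g$ (Theorem 3.10). In $\mathbb R^d$ this task can require exponentially many evaluations (Example 4.1).

(iv) If $g$ is unknown and an inclusion is given by its operator rather than by a step in the geometry of $g$, no algorithm solves all instances, even weakly and in Hilbert space (Theorem 3.12). The same holds for two mappings with different Bregman functions, one of them unknown.

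Several classical ideas enter the proofs. The averages come from Mazur's lemma. Keeping a guess until it is refuted, and the matching diagonal argument, come from Gold's identification in the limit [7]. The selection in Theorem 3.10 follows Lepskii [10], and the lower bounds use resisting oracles in the sense of [11]. For mappings nonexpansive in a known norm, Neumann [12] studied the computability of fixed points and of projections onto fixed point sets.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The Bregman distance of a convex, Gâteaux differentiable function $g:\mathcal E\to\mathbb R$ is

$$D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle .$$

**Definition 2.1.** *A function $g:\mathcal E\to\mathbb R$ is admissible if it is continuous, convex and Gâteaux differentiable, and*

*(i) it is strongly coercive: $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;*

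*(ii) it is uniformly convex on bounded sets: for bounded sequences, $g(u_k)+g(v_k)-2g(\frac{u_k+v_k}2)\to0$ implies $\|u_k-v_k\|\to0$.*

We call $g$ *$\sigma$-strongly convex* if $D_g(u,v)\ge\frac\sigma2\|u-v\|^2$, where $\sigma>0$. This implies both (i) and (ii).

For $U:\mathcal E\to\mathcal E$, let $F(U)$ be its fixed point set. Let $\hat F(U)$ be the set of weak limits of sequences $\{u_k\}$ with $\|Uu_k-u_k\|\to0$.

**Definition 2.2.** [13] *The mapping $U$ is Bregman strongly nonexpansive (BSNE) with respect to $g$ if $\hat F(U)\ne\emptyset$ and, for every $z\in\hat F(U)$,*

*(i) $D_g(z,Ux)\le D_g(z,x)$ for all $x\in\mathcal E$;*

*(ii) if $\{u_k\}$ is bounded and $D_g(z,u_k)-D_g(z,Uu_k)\to0$, then $D_g(Uu_k,u_k)\to0$.*

The next facts are standard. We include their short proofs.

**Lemma 2.3.** *Let $g$ be admissible and $z\in\mathcal E$.*

*(a) Each set $\{x:D_g(z,x)\le r\}$ is bounded.*

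*(b) $D_g(z,x)\to0$ as $x\to z$.*

*(c) For bounded sequences, $D_g(u_k,v_k)\to0$ implies $\|u_k-v_k\|\to0$.*

*(d) If $U$ is BSNE, then $F(U)=\hat F(U)$, and this set is closed and convex.*

*Proof.* (a) Choose $\delta>0$ and $K$ such that $g(z+h)\le K$ for $\|h\|\le\delta$. For such $h$, convexity gives

$$K\ge g(z)-D_g(z,x)+\langle\nabla g(x),h\rangle .$$

Hence $\nabla g$ is bounded on the set in question. Since $g(x)\le g(z)+\|\nabla g(x)\|\|x-z\|$, strong coercivity bounds $x$.

Parts (b) and (c) follow, respectively, from the convexity inequalities

$$D_g(z,x)\le g(z)-2g(x)+g(2x-z),\qquad D_g(u,v)\ge g(u)+g(v)-2g\big(\tfrac{u+v}2\big).$$

(d) The set $G=\{z:D_g(z,Ux)\le D_g(z,x)\text{ for all }x\}$ is closed and convex, since each inequality is affine in $z$. Clearly $F(U)\subset\hat F(U)\subset G$. Taking $x=z$ and using (c) gives $G\subset F(U)$. ∎

**Lemma 2.4.** [16] *In a reflexive Banach space, the sum of a maximal monotone operator and an everywhere defined, continuous monotone operator is maximal monotone. A maximal monotone operator that is strongly monotone is surjective.*

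**Definition 2.5.** *A black-box algorithm evaluates the unknown mappings at one point in each step and then produces an output. Its queries and outputs are arbitrary functions of the answers already received. A randomized algorithm may also use a random seed, and its rules are assumed measurable.*

## 3. Main Result

By a *method* we mean a sequence of mappings $M_k:\mathcal E\to\mathcal E$, $k\ge0$, with $M_0=I$. The point $M_ky$ is the $k$th iterate from the starting point $y$. Inertial terms, line searches and self-adaptive step sizes are all allowed, and are reset at each start. Let $\Delta\subset\mathcal E$ be the solution set.

**Assumption 3.1.**

(M1) *For every $y$, the closed convex hull of $\{M_ky:k\ge0\}$ meets $\Delta$.*

(M2) *For every $z\in\Delta$, $\sup_{k\ge0}\|M_ky-z\|\to0$ as $y\to z$.*

(M3) *If $y_l\to y$ and $\max_{k\le l}\|M_ky_l-y_l\|\to0$, then $y\in\Delta$.*

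**Assumption 3.2.**

(P1) *$r_0=\infty$, $r_l>0$ for $l\ge1$, and $\sum_{l\ge1}r_l<\infty$.*

(P2) *The sequence $w^1,w^2,\dots$ lists all finitely supported probability vectors on $\{0,1,2,\dots\}$ with rational entries. Repetitions are allowed, and $w^m$ is supported in $\{0,\dots,m\}$.*

These parameters are fixed once and do not depend on the problem.

---

**Algorithm 1** Restarts with backtracking.

**Initialization:** Maintain a list of entries $(y_0,c_0),\dots,(y_l,c_l)$, each consisting of a point and a counter. The position of an entry is its *level*. Begin with the single entry $(x^0,0)$, where $x^0\in\mathcal E$ is arbitrary.

**Iterative step:** Round $i=1,2,\dots$ uses the last entry $(y_l,c_l)$.

**Step 1:** Compute $x^{i,k}=M_ky_l$ for $0\le k\le2^i$.

**Step 2:** Test whether

$$\max_{k\le2^i}\|x^{i,k}-y_l\|\le r_l. \tag{3.1}$$

If not, delete the last entry and go to the next round.

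**Step 3:** If (3.1) holds, increase $c_l$ by one and append the entry $(y_{l+1},0)$, where

$$y_{l+1}=\begin{cases}x^{i,2^i},&c_l\text{ odd},\\[2pt] \sum_kw^m_k\,x^{i,k},&c_l=2m.\end{cases} \tag{3.2}$$

---

**Remark 3.3.** *By Mazur's lemma, (M1) holds if each orbit has a subsequence converging weakly to a solution. Weak convergence of averages also suffices. Condition (M2) is Lyapunov stability, and no modulus for it has to be known. If every $M_k$ is continuous, then (M3) follows from (M1), because the limit $y$ in (M3) has a constant orbit. Neither reflexivity of $\mathcal E$ nor convexity of $\Delta$ is assumed.*

**Remark 3.4.** *Since $c_l\le i$, formula (3.2) uses only computed iterates. After $i$ rounds the method has made $K_i=2^{i+1}-2$ steps, and the list holds at most $i+1=O(\log K_i)$ points. The average in (3.2) can be accumulated during the run.*

**Lemma 3.5.** *Under Assumptions 3.1 and 3.2, each entry is used in only finitely many rounds.*

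*Proof.* Suppose that an entry with point $y$ and level $l$ is used infinitely often. Then it passes all its tests, and its counter takes every positive value. Moreover, every entry that it appends is later deleted, since otherwise it could not be used again.

By (M1), there is $z\in\Delta$ in the closed convex hull of $\{M_ky\}$. By (M2), there is $\delta>0$ such that $\|v-z\|<\delta$ implies $\sup_{k\ge0}\|M_kv-z\|\le r_{l+1}/2$. Since $M_0v=v$, this gives

$$\sup_{k\ge0}\|M_kv-v\|\le r_{l+1}\qquad\text{whenever }\|v-z\|<\delta. \tag{3.3}$$

By (P2), some average $v=\sum_kw^m_kM_ky$ satisfies $\|v-z\|<\delta$. This point is appended at level $l+1$ when the counter reaches $2m$. An entry is deleted only when it fails its own test, and (3.3) shows that this entry never does. This is a contradiction. ∎

**Lemma 3.6.** *Under Assumptions 3.1 and 3.2, at each level $l$ there is an entry that is never deleted. Its point $\bar y_l$ satisfies*

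$$\max_{k\le l}\|M_k\bar y_l-\bar y_l\|\le r_l. \tag{3.4}$$

*The sequences $\{\bar y_l\}$ and $\{x^{i,0}\}$ converge strongly to the same limit.*

*Proof.* The initial entry is never deleted, because $r_0=\infty$. Suppose that an entry at level $l$ is never deleted. It is used at least once, and by Lemma 3.5 it has a last use. In that round it passes its test and appends an entry at level $l+1$. Deleting the new entry would cause another use of the old one, so the new entry is never deleted. Induction proves the first assertion.

The list grows by at most one entry per round. Hence $\bar y_l$ passes (3.1) in some round $i>l$, which gives (3.4).

By (3.1), (3.2) and the convexity of balls, consecutive points of the list always satisfy $\|y_{m+1}-y_m\|\le r_m$. Thus $\{\bar y_l\}$ is a Cauchy sequence. Fix $l\ge1$. In every round after $\bar y_l$ has been appended, it belongs to the list, and so

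$$\|x^{i,0}-\bar y_l\|\le\sum_{m\ge l}r_m .$$

The right side tends to zero as $l\to\infty$. Therefore $\{x^{i,0}\}$ has the same limit as $\{\bar y_l\}$. ∎

**Theorem 3.7.** *Let $\mathcal E$ be a real Banach space, and let Assumptions 3.1 and 3.2 hold. Then there is $\bar x\in\Delta$ such that*

$$\lim_{i\to\infty}\ \max_{k\le2^i}\|x^{i,k}-\bar x\|=0 .$$

*In other words, the whole sequence of iterates of Algorithm 1, including those of rejected runs, converges strongly to a solution.*

*Proof.* Let $\bar x$ be the limit in Lemma 3.6. Since $r_l\to0$, (3.4) and (M3) give $\bar x\in\Delta$. Now apply (M2) at $z=\bar x$ to the starting points $x^{i,0}\to\bar x$. ∎

### 3.1. Common solutions with an unknown Bregman function

Given mappings $U^1,\dots,U^J$, evaluate them in parallel and keep the farthest value, as is done in parallel hybrid methods [2]:

$$Sx=U^{j(x)}x,\qquad j(x)\text{ the least index maximizing }\|U^jx-x\|. \tag{3.5}$$

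This combination does not involve $g$.

**Theorem 3.8.** *Let $\mathcal E$ be reflexive. Suppose that $U^1,\dots,U^J$ are BSNE with respect to the same admissible function $g$, and that $\Delta=\bigcap_jF(U^j)\ne\emptyset$. Then $M_k=S^k$ satisfies Assumption 3.1. Hence Algorithm 1, which uses no information about $g$, converges strongly to a point $\bar x\in\Delta$.*

*Suppose in addition that, for some $\gamma>0$,*

$$D_g(z,U^jx)+\gamma\|U^jx-x\|^2\le D_g(z,x)\qquad(z\in\Delta,\ x\in\mathcal E,\ j\le J). \tag{3.6}$$

*Then*

$$\min_{k<2^i}\ \max_j\|U^jx^{i,k}-x^{i,k}\|=o(K_i^{-1/2}). \tag{3.7}$$

*Proof.* Since $\|Sx-x\|=\max_j\|U^jx-x\|$, Lemma 2.3(d) gives

$$u_n\rightharpoonup u,\quad\|Su_n-u_n\|\to0\quad\Longrightarrow\quad u\in\Delta. \tag{3.8}$$

This proves (M3).

Fix $z\in\Delta$. For every $y$, the sequence $D_g(z,S^ky)$ is nonincreasing. If $y_n\to z$ and the integers $k_n\ge0$ are arbitrary, Lemma 2.3(b) gives

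$$D_g(z,S^{k_n}y_n)\le D_g(z,y_n)\to0 .$$

Parts (a) and (c) then give $S^{k_n}y_n\to z$. This proves (M2).

Put $x_k=S^ky$. This sequence is bounded by Lemma 2.3(a), and $D_g(z,x_k)-D_g(z,x_{k+1})\to0$. For each $j$ that occurs infinitely often, apply Definition 2.2(ii) along the indices with $j(x_k)=j$. We obtain $D_g(x_{k+1},x_k)\to0$, and hence $\|Sx_k-x_k\|\to0$. By reflexivity and (3.8), a subsequence converges weakly to a point of $\Delta$. This proves (M1), so Theorem 3.7 applies.

Finally, sum (3.6) over round $i$ with $z=\bar x$. The square of the left side of (3.7) is at most $D_g(\bar x,x^{i,0})/(\gamma2^i)$. The numerator tends to zero by Lemma 2.3(b), and $K_i<2^{i+1}$. ∎

For a pair $(A,B)$ and $\lambda>0$, the *Tseng mapping* $U$ is defined by

$$w=(\nabla g+\lambda B)^{-1}(\nabla g(x)-\lambda Ax),\qquad \nabla g(Ux)=\nabla g(w)-\lambda(Aw-Ax). \tag{3.9}$$

For $A=0$ it is the Bregman resolvent of $B$.

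**Corollary 3.9.** *Let $\mathcal E$ be reflexive. Let $g$ be $\sigma$-strongly convex, and bounded and uniformly Fréchet differentiable on bounded sets. In (1.1), let $A^j$ be monotone and $L_j$-Lipschitz, let $B^j$ be maximal monotone, and let $T^j$ be BSNE with respect to $g$. Suppose that (1.1) has a solution.*

*Apply Algorithm 1 and (3.5) to the mappings $T^j$ together with the Tseng mappings of $(A^j,B^j)$, with step sizes satisfying $\lambda_jL_j<\sigma$. Then the iterates converge strongly to a solution of (1.1). Only the values of these $2N$ mappings are used.*

*Proof.* It suffices to show that each Tseng mapping is BSNE with fixed point set $(A+B)^{-1}0$. We drop the index $j$. The gradient $\nabla g$ is uniformly continuous on bounded sets [14, Proposition 2.1]. By Lemma 2.4, (3.9) is well defined and $A+B$ is maximal monotone.

Put $y=Ux$ and $v=(\nabla g(x)-\nabla g(y))/\lambda$. Then $v\in(A+B)w$. Every zero $z$ of $A+B$ is fixed by $U$. Expanding the distances and using monotonicity gives the usual Tseng estimate (compare [1, Lemma 3.6]):

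$$\begin{aligned}
D_g(z,y)-D_g(z,x)&=D_g(w,y)-D_g(w,x)-\lambda\langle v,w-z\rangle\\
&\le\lambda\langle Aw-Ax,w-y\rangle-D_g(y,w)-D_g(w,x)\\
&\le-\tfrac{\sigma-\lambda L}{2}\big(\|w-x\|^2+\|w-y\|^2\big)\\
&\le-\tfrac{\sigma-\lambda L}{4}\|y-x\|^2 .
\end{aligned} \tag{3.10}$$

Moreover,

$$\sigma\|w-x\|\le\|\nabla g(w)-\nabla g(x)\|\le\lambda\|v\|+\lambda L\|w-x\|.$$

Suppose that $x_n\rightharpoonup x$ and $\|Ux_n-x_n\|\to0$. Then $v_n\to0$ by uniform continuity, and hence $w_n-x_n\to0$. Maximal monotonicity gives $0\in(A+B)x$. Thus $\hat F(U)=F(U)=(A+B)^{-1}0$.

Both conditions of Definition 2.2 now follow from (3.10) and the inequality $D_g(y,x)\le\|\nabla g(y)-\nabla g(x)\|\|y-x\|$. ∎

Algorithm 1 does not prescribe which solution is reached. The nearest one can be found by a different algorithm, based on exhaustive search.

**Theorem 3.10.** *Let $\mathcal E$ be separable and uniformly convex, and let $x^0\in\mathcal E$. There is a deterministic black-box algorithm with the following property. Whenever $U^1,\dots,U^J$ are BSNE with respect to the same unknown admissible function and $\Delta=\bigcap_jF(U^j)\neq\emptyset$, its outputs converge strongly to the point $P$ of $\Delta$ nearest to $x^0$ in norm.*

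*Proof.* The point $P$ exists and is unique by Lemma 2.3(d). If $Sx^0=x^0$, output $x^0$. Otherwise $d=\|P-x^0\|>0$. Fix a dense sequence $\{v_i\}$ and put

$$R_i=\|v_i-x^0\|,\qquad \rho_t(i)=\max_{k\le t}\|S^kv_i-v_i\|,\qquad \beta_t(m)=\min_{i\le t}\big(R_i+m\|Sv_i-v_i\|\big).$$

As $t\to\infty$, $\rho_t(i)$ increases to a limit $\rho(i)$, and $\beta_t(m)$ decreases to a limit $\beta(m)$.

Along indices with $v_i\to P$, we have $R_i\to d$ and, by (M2), $\rho(i)\to0$. Hence $\beta(m)\le d$ for all $m$. Choose $i_m$ with

$$R_{i_m}+m\|Sv_{i_m}-v_{i_m}\|\le\beta(m)+1/m .$$

The points $v_{i_m}$ are bounded and their residuals tend to zero. By (3.8), their weak subsequential limits lie in $\Delta$, so $\liminf R_{i_m}\ge d$. Therefore $\beta(m)\to d$.

For numbers $\eta_l\in(0,\frac12]$ chosen below, say that a pair $(i,m)$ *passes test $l$ at time $t$* if

$$\rho_t(i)\le\eta_lR_i\qquad\text{and}\qquad\beta_t(m)\ge(1-\eta_l)R_i .$$

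A pair that fails a test also fails it at all later times. By the preceding limits, for each $l$ some pair passes test $l$ at all times.

For any such pair, $d\ge(1-\eta_l)R_i$, so $R_i\le2d$. By (M1), there is $z\in\Delta$ with $\|z-v_i\|\le\eta_lR_i$. Both $z$ and $P$ lie within $(1+\eta_l)R_i$ of $x^0$. Their midpoint belongs to $\Delta$, so its distance from $x^0$ is at least $(1-\eta_l)R_i$. By uniform convexity, we can choose $\eta_l$, depending only on $l$ and the norm, so that these facts imply

$$\|v_i-P\|\le2^{-l}R_i. \tag{3.11}$$

Fix an enumeration of the pairs. At time $t$, for each $l\le t$, find the first pair $(i,m)$ that passes test $l$. Let $Q_{l,t}$ be the closed ball with centre $v_i$ and radius $2^{-l}R_i$. This takes finitely many evaluations. Output a point of $Q_{1,t}\cap\dots\cap Q_{l,t}$, where $l\le t$ is the largest index for which this set is nonempty. Keep this output until the next one is computed.

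Fix $l$. For large $t$, the pairs selected for tests $1,\dots,l$ no longer change and pass at all times. By (3.11), their balls all contain $P$. The output then lies in $Q_{l,t}$, and hence within $2^{2-l}d$ of $P$. ∎

### 3.2. The geometry must be shared

We now work in a Hilbert space. Fix $\varepsilon\in(0,1)$, and put $c=\varepsilon/3$ and $a=c/2$. For $p$ either zero or a unit vector, let

$$g_p(x)=\tfrac12\|x\|^2-c\|x\|\langle x,p\rangle .$$

Let $T_px$ be the minimizer of $D_{g_p}(\cdot,x)$ over $\mathbb R_+p$, that is, the Bregman projection of $x$ onto this ray.

**Lemma 3.11.** *The mapping $\nabla g_p-I$ is $\varepsilon$-Lipschitz, $\|T_px\|\le3\|x\|$, and*

$$T_px=0\qquad\text{whenever }\langle x,p\rangle\le c\|x\|. \tag{3.12}$$

*Proof.* The case $p=0$ is trivial. Otherwise, for $x\ne0$ put $e=x/\|x\|$. The function $\|x\|\langle x,p\rangle$ has gradient $\langle x,p\rangle e+\|x\|p$ and Hessian

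$$e\otimes p+p\otimes e+\langle e,p\rangle(I-e\otimes e),$$

whose norm is at most $3$. At the origin the gradient is zero and continuous. Hence it is $3$-Lipschitz, which proves the first assertion.

For $t\ge0$ we have $g_p(tp)=(\frac12-c)t^2$. Minimizing $g_p(tp)-t\langle\nabla g_p(x),p\rangle$ gives $T_p0=0$ and, for $x\neq0$,

$$T_px=\frac1{1-2c}\Big(\langle x,p\rangle-c\|x\|-c\frac{\langle x,p\rangle^2}{\|x\|}\Big)_+\,p .$$

The remaining assertions follow, since $c<1/3$. ∎

**Theorem 3.12.** *Let $\mathcal H$ be a separable infinite-dimensional Hilbert space and $\varepsilon\in(0,1)$. There is a closed affine subspace $Z\subset\mathcal H$ with the following property. For every black-box algorithm, possibly randomized, there are a convex function $g$ and a closed convex cone $C$ such that:*

*(i) $\nabla g-I$ is $\varepsilon$-Lipschitz and $C\cap Z\ne\emptyset$;*

*(ii) when the algorithm is given the Bregman projection $T$ onto $C$ with respect to $g$, its outputs converge weakly to a point of $C\cap Z$ with probability at most $2/3$.*

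*The algorithm may depend on $Z$ and $\varepsilon$.*

*Proof.* **The instances.** Write $\mathcal H$ as the orthogonal sum of $\mathbb R$ and countably many copies of $\ell_2$, with points $x=(s,x_1,x_2,\dots)$. Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$. Put

$$p_n=ae_0+\sqrt{1-a^2}\,e_n\quad(n\ge1),\qquad p_\infty=0 .$$

Since $p_n\rightharpoonup ae_0$ and $a<c$, (3.12) shows that

$$\text{for each }u\in\ell_2,\qquad T_{p_n}u=0\ \text{ for all sufficiently large }n. \tag{3.13}$$

Define

$$Z=\big\{x:\langle x_k,e_0\rangle=2^{-k}\big(1-(-1)^ks\big)\text{ for all }k\ge1\big\}.$$

For $\nu:\mathbb N\to\mathbb N\cup\{\infty\}$, let

$$g^\nu(x)=\tfrac12s^2+\sum_kg_{p_{\nu(k)}}(x_k),\qquad C^\nu=\{x\in\mathcal H:x_k\in\mathbb R_+p_{\nu(k)}\text{ for all }k\}.$$

By Lemma 3.11, $\nabla g^\nu-I$ is $\varepsilon$-Lipschitz. In particular, $g^\nu$ is strongly convex. The Bregman projection onto $C^\nu$ is

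$$T^\nu x=(s,T_{p_{\nu(1)}}x_1,T_{p_{\nu(2)}}x_2,\dots).$$

If $\nu$ is finite everywhere, then any $s\in[-1,1]$, together with

$$x_k=a^{-1}2^{-k}\big(1-(-1)^ks\big)p_{\nu(k)},$$

gives a point of $C^\nu\cap Z$. If $\nu$ is infinite at exactly one index $\kappa$, the same formula works with $s=(-1)^\kappa$. In that case every point of $C^\nu\cap Z$ has $x_\kappa=0$, and hence $s=(-1)^\kappa$.

**The choice of $\nu$.** Let $s_t$ be the first coordinate of the output after $t$ queries. We construct functions $\nu_t$ and indices $\kappa_t$, beginning with $\nu_1\equiv\infty$ and $\kappa_1=1$. They will not depend on the seed.

At stage $t$, consider the algorithm run on $T^{\nu_t}$, and let $q^1,\dots,q^t$ be its first $t$ queries. By (3.13), for each $k$ we can choose an integer $m_{t,k}$, nondecreasing in $t$, such that

$$\mathbb P\big(T_{p_n}q^i_k\ne0\text{ for some }i\le t\text{ and }n\ge m_{t,k}\big)\le2^{-k}/t. \tag{3.14}$$

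If this run satisfies

$$\mathbb P\big(|s_t-(-1)^{\kappa_t}|<\tfrac12\big)>\tfrac23, \tag{3.15}$$

choose $\kappa_{t+1}>\max\{t,\kappa_t\}$ with parity opposite to that of $\kappa_t$. Otherwise put $\kappa_{t+1}=\kappa_t$. Then set $\nu_{t+1}(k)=m_{t,k}$ for every $k\le t$ such that $k\ne\kappa_{t+1}$ and $\nu_t(k)=\infty$. Leave all other values unchanged.

Each value changes at most once, so $\nu_t$ has a pointwise limit $\nu$. For every $t$ and $k$, either $\nu(k)=\nu_t(k)$, or $\nu_t(k)=\infty$ and $\nu(k)\ge m_{t,k}$. Outside the union over $k$ of the events in (3.14), the mappings $T^\nu$ and $T^{\nu_t}$ therefore agree at $q^1,\dots,q^t$. By induction on the queries, the two runs with the same seed have the same first $t$ outputs with probability at least $1-1/t$.

**Failure on $T^\nu$.** Suppose first that $\kappa_t$ is eventually equal to some $\kappa$. Then $\nu$ is infinite exactly at $\kappa$, so solutions exist and all have $s=(-1)^\kappa$. For large $t$, (3.15) fails, and the run on $T^\nu$ satisfies

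$$\mathbb P\big(|s_t-(-1)^\kappa|<\tfrac12\big)\le\tfrac23+\tfrac1t .$$

By Fatou's lemma, $s_t\to(-1)^\kappa$ with probability at most $2/3$.

Suppose instead that $\kappa_t$ changes infinitely often. Then $\nu$ is finite everywhere, so solutions exist, and (3.15) holds infinitely often for each parity. For the run on $T^\nu$, the reverse Fatou lemma shows that each of the events

$$\{s_t>\tfrac12\text{ infinitely often}\},\qquad\{s_t<-\tfrac12\text{ infinitely often}\}$$

has probability at least $2/3$. Both occur with probability at least $1/3$, and then the outputs have no weak limit. ∎

The function $g$ in Theorem 3.12 satisfies all the assumptions of Corollary 3.9. The mapping $T$ is the Bregman resolvent of the normal cone of $C$, so it is BSNE with $F(T)=C$. Writing $P_Z$ for the metric projection onto $Z$, we obtain two consequences.

(i) Take $N=1$, $A=I-P_Z$ and $B=0$ in (1.1). Then $A$ is affine, monotone, $1$-Lipschitz and completely known. Still, no algorithm solves all such problems when $g$ is unknown. Thus evaluations of $A^j$ cannot replace the Tseng mappings in Corollary 3.9.

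(ii) Take $U^1=T$ and $U^2=P_Z$. Theorem 3.8 then has no analogue for two different Bregman functions, one of them unknown. This is so however small a positive bound is imposed on the Lipschitz constant of the difference of their gradients.

## 4. Illustrations

The examples in this section are analytical. The first gives the finite-dimensional cost of not knowing $g$.

**Example 4.1.** *Let $d\ge2$, and let $\varepsilon,c,a$ be as in Section 3.2. In $\mathbb R^d$, put $Ax=(\langle x,e_1\rangle-a)e_1$ and consider the unit vectors*

$$p=ae_1+\sqrt{1-a^2}\,v,\qquad v\in\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}.$$

*The only common solution of $Ax=0$ and $T_px=x$ is $p$. The fixed point of $T_p$ nearest to $e_1$ is $ap$. For every randomized algorithm making $K$ evaluations of $T_p$, there is such a $p$ for which its output $x$ satisfies*

$$\mathbb P\Big(\|Ax\|+\|x-T_px\|<\tfrac\varepsilon6\ \text{ or }\ \|x-ap\|<\tfrac\varepsilon{12}\Big)\le(K+1)e^{-\varepsilon^2(d-1)/72}. \tag{4.1}$$

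*Proof.* Choose $v$ uniformly at random. For any fixed $q\in\mathbb R^d$, Hoeffding's inequality gives

$$\mathbb P\big(\langle q,p\rangle>c\|q\|\big)\le\mathbb P\big(\langle q,v\rangle>a\|q\|\big)\le e^{-a^2(d-1)/2}=e^{-\varepsilon^2(d-1)/72}.$$

Fix the seed, and consider the $K$ queries and the output $x$ obtained when every answer is zero. Except with probability at most the right side of (4.1), all these points satisfy the condition in (3.12). They then form the true run, and $T_px=0$. Consequently,

$$\|Ax\|+\|x-T_px\|=|\langle x,e_1\rangle-a|+\|x\|\ge a=\varepsilon/6,$$

$$\|x-ap\|^2\ge\|x\|^2-2ac\|x\|+a^2\ge a^2(1-c^2)\ge(\varepsilon/12)^2 .$$

Averaging over the seed and then selecting $p$ proves (4.1). ∎

**Discussion of Results.** Suppose that the Bregman projection onto $A^{-1}0$, for the same unknown $g_p$, is also available. Both projections satisfy (3.6) with $\gamma=(1-\varepsilon)/4$, by (3.10). Moreover, $D_{g_p}(p,0)\le\frac12$ and $\|Ax\|=\operatorname{dist}(x,A^{-1}0)$. For $\varepsilon\le\frac12$, iterating (3.5) from $0$ therefore reaches the first accuracy in (4.1) within $O(\varepsilon^{-2})$ steps, in every dimension.

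**Example 4.2.** *Stability cannot be omitted from the principle, whatever deterministic algorithm replaces Algorithm 1.*

*Proof.* For a nondecreasing sequence $\kappa(k)$ of positive integers, define a method on $\ell_2$ by $M_ky=e_{\kappa(k)}$ for $k\ge1$. Let $\Delta$ consist of the weak limit of $e_{\kappa(k)}$. Conditions (M1) and (M3) hold by Remark 3.3.

Given an algorithm, keep $\kappa(k)$ equal to a constant $n$ until it outputs a point within $\frac12$ of $e_n$. At that time it has inspected only finitely many indices $k$. Raise the value to $n+1$ beyond those indices, and repeat. If some waiting period never ends, the algorithm fails on an eventually constant sequence. Otherwise its outputs come within $\frac12$ of infinitely many different basis vectors, and they are not a Cauchy sequence. ∎

### 4.1. Application to image processing

Consider the restoration problem

$$\min_{x\in L_2(\Omega)}h(x),\qquad h(x)=\tfrac12\|Gx-b\|^2+h_2(x).$$

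Here $G\neq0$ is a bounded linear blurring operator, and $h_2$ is proper, convex and lower semicontinuous, for example a multiple of the total variation. Assume that the set $\Delta$ of minimizers is nonempty, and put $L=\|G\|^2$.

Let $x_k=M_ky$ be the iterates of FISTA [5] with step size $1/L$. Its inertial factors tend to $1$, and its parameters satisfy $t_k\ge(k+1)/2$. The estimate in [5, Lemma 4.1 and the proof of Theorem 4.4], which holds in Hilbert space, states that for $k\ge1$ and $z\in\Delta$,

$$\tfrac2Lt_k^2\big(h(x_k)-\min h\big)+\|t_kx_k-(t_k-1)x_{k-1}-z\|^2\le\|y-z\|^2. \tag{4.2}$$

The point $x_k$ is a convex combination of $x_{k-1}$ and $t_kx_k-(t_k-1)x_{k-1}$. By induction, $\|x_k-z\|\le\|y-z\|$, which gives (M2). Estimate (4.2) and weak lower semicontinuity give (M1), and continuity of the $M_k$ gives (M3).

Thus all iterates of Algorithm 1 converge in norm to a minimizer $\bar x$, and

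$$h(x^{i,2^i})-\min h\le\frac{2L\|x^{i,0}-\bar x\|^2}{4^i}=o(K_i^{-2}).$$

Within each run the inertial term is left intact, and no anchor or regularization is added.

## 5. Conclusion

Under Assumption 3.1, restarts alone turn weak subsequential convergence into strong convergence in any Banach space. For Bregman strongly nonexpansive mappings and Tseng steps in reflexive spaces, the Bregman function therefore need not be known, provided that it is shared and satisfies the stated assumptions. Without sharing, no algorithm solves all instances, even in Hilbert space.

We give no rate for the distance to the limit, and we do not identify the limit of Algorithm 1 with a Bregman projection. Its numerical performance has not been tested. We also leave open whether some algorithm succeeds without knowing $g$ when condition (ii) of Definition 2.2 is dropped.
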